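\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,float,algorithm,algpseudocode}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{The acceptance-complement method without branching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Devroye gave a loopless generator for all log-concave densities on the line, given a mode and a black box for the normalized density. We show that the branches can be removed as well. In exact real arithmetic, one fixed straight-line program, made of arithmetic operations, exponentials, logarithms and calls to the black box, is exact for all log-concave densities. It never divides by zero or takes the logarithm of a nonpositive number. The program is far too long for practical use. We also show that the result does not extend to unimodal densities. No straight-line program with real analytic operations handles all smooth densities that are unimodal at the origin and within a factor $1\pm\epsilon$ of the normal density, although one branch and one call suffice for this class when $\epsilon\le1/2$.
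\end{abstract}

\keywords{Random variate generation, Acceptance-complement method, One-liners, Log-concave distributions, Unimodal distributions, Lower bounds}
\subjclass[2010]{65C10, 65C05, 68Q17}
\maketitle

\section{Branch-free generators}

Let $f$ and $q$ be densities on $\RR$, and let $0\le r\le f\le r+q$. The acceptance-complement method of Kronmal and Peterson \cite{KP} draws $Y$ from $q$ and keeps it with probability $(f(Y)-r(Y))/q(Y)$. Otherwise, it draws from the density proportional to $r$. It has no loop, but it has a branch.

Greaves \cite{Greaves} used this method to obtain one-liners \cite{D96} for the gamma, Poisson and binomial laws. Devroye \cite{D26} obtained a universal version for all log-concave densities, given a mode and a black box for $f$, and observed that it extends to unimodal densities with known tail bounds. All these algorithms branch. Devroye asked whether branching can be avoided for the gamma law. We study the same question for his universal methods.

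We assume exact real arithmetic. A \emph{formula} is a fixed finite sequence of assignments. Its inputs are real constants, given parameters and finitely many independent uniform $(0,1)$ random variates. Each assignment applies one of
$$
+,\quad -,\quad \times,\quad /,\quad \exp,\quad \log,\quad f
$$
to earlier values. We require that every step be \emph{legal} for every $f$ in the class at hand and for every value of the uniforms: no divisor is zero, and every logarithm has a positive argument. Square roots of positive numbers are thus available. It matters that legality is required everywhere, since otherwise $x/\sqrt{x^2}$ would bring the branch back. Apart from the calls to $f$, every step is real analytic. We also use the word formula for a quantity computed in this way. A \emph{branch-free generator} for a class is one formula whose output has density $f$ for each $f$ in the class.

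We prove two results.
\begin{itemize}
\item[(i)] The class of all log-concave densities on $\RR$, with a mode given, has a branch-free generator (Theorem \ref{main}). No continuity, positivity or knowledge of the support is assumed.
\item[(ii)] The class of smooth densities that are unimodal at $0$ and within a factor $1\pm\epsilon$ of the normal density has none, even when all real analytic operations are allowed (Theorem \ref{lower}).
\end{itemize}

Several ingredients are known. A mixture of two logistic laws with a common scale has an explicit quantile function. Vahdat, Macready, Bian, Khoshaman and Andriyash \cite{Vahdat} used it as an approximate substitute for a Bernoulli variable. Replacing an acceptance probability by a bounded unbiased estimate is the key step in \cite{Greaves}. Our way of removing bias is a continuous form of the randomized telescoping of McLeish \cite{McLeish} and Rhee and Glynn \cite{RG}. Related work on differentiable simulation integrates out the accept-reject decision \cite{Naesseth} or differentiates the distribution function \cite{Figurnov}, and does not remove the branch from the generator. Query lower bounds such as those of \cite{Chewi} allow arbitrary computations between calls, and so do not detect the need for a branch.

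In section \ref{noise}, we trade branches for logistic noise and then cancel the noise exactly. This requires a positive density with a known bound on its slope. A log-concave density, however, can drop to zero at an unknown point, and noise blurs such an edge. In section \ref{tails}, we let the density control the noise. Its size is governed by a value of $f$ far in the tail, so it is tiny when the edge is steep and vanishes when that value is zero.

\section{The acceptance-complement method with added noise}\label{noise}

We write $U,U',\ldots$ for independent uniforms, and $L,L_1,\ldots$ for independent logistic variates $\log(U/(1-U))$. Their density $\ell$ satisfies $e^{-|x|}/4\le\ell(x)\le e^{-|x|}$. The laws and means in this section are conditional on all values computed earlier.

\begin{lemma}\label{select}
Let $Y_0,\ldots,Y_k$, $\sigma>0$ and $\pi_0,\ldots,\pi_k>0$ be formulas, with $\sum_j\pi_j=1$. There is a formula distributed as $Y_J+\sigma(L_1+\cdots+L_k)$, where $J$ is independent of the $L_i$ and $\PROB\{J=j\}=\pi_j$.
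\end{lemma}

\begin{proof}
For $k=1$, put $A_j=e^{Y_j/\sigma}$. Inversion returns $\sigma\log t$, where $t>0$ solves $\sum_j\pi_jt/(t+A_j)=U$. Thus,
$$
t=\frac{d+\sqrt{d^2+4U(1-U)A_0A_1}}{2(1-U)},\qquad d=(U-\pi_0)A_1+(U-\pi_1)A_0 .
$$
For $k>1$, mix in this way the output for $Y_0,\ldots,Y_{k-1}$ (with renormalized weights) and $Y_k+\sigma(L_1+\cdots+L_{k-1})$, giving the latter weight $\pi_k$.
\end{proof}

We use Frullani's integral three times. If $H$ is bounded and measurable, has a limit at $0$, and tends to $0$ at infinity, then, as an improper integral,
\begin{equation}\label{frullani}
\int_0^\infty\frac{H(s)-H(2s)}{s\log2}\,ds=H(0+).
\end{equation}
Note also that $S=2^{-U}\log(1/U')$ has density $(e^{-s}-e^{-2s})/(s\log2)$.

Call a quantity $F$ \emph{approximable} if there is a formula $F_\eta$, with an extra input $\eta>0$, such that always $|F_\eta-F|\le\eta$. For example, $|x|$ is approximated by $\sqrt{x^2+\eta^2}$.

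\begin{lemma}\label{debias}
If $F$ is approximable and $\eta>0$ is a formula, then there is a formula $\widehat F$ with mean $F$ such that always $|\widehat F-F|\le\eta$.
\end{lemma}

\begin{proof}
Put $G(s)=F_{\eta(1-e^{-s})/3}$ and $\widehat F=(G(S)-e^{-S}G(2S))/(1-e^{-S})$. The error is at most $(\eta/3)(1+e^{-S}+e^{-2S})$. For the mean, apply \eqref{frullani} to $H(s)=e^{-s}G(s)$.
\end{proof}

\begin{remark}\label{prop}
\textsc{Error propagation.}
Let $F$ be obtained from approximable inputs by a fixed number of arithmetic operations, square roots and absolute values, and hence also minima and maxima. Allow calls to $f$ at points where $f$ has a fixed Lipschitz constant on a neighborhood of fixed radius. Suppose that a fixed power of a formula $N\ge2$ bounds all inputs, all intermediate values, and the reciprocals of all divisors and radicands.

Approximate the inputs within $\eta$, and replace each $|x|$ by $\sqrt{x^2+\eta^2}$. By induction on the steps, there is a constant $K$ such that for $\eta\le N^{-2K}$ all steps remain legal and change by at most $N^K\eta$. So $F$ is approximable. The same induction shows that $F$ is locally Lipschitz in each input, with derivative bounded by a power of $N$.
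\end{remark}

In the next lemma, $\theta$ denotes the values computed so far, $\xi$ is a vector of fresh uniforms, $N_0\ge2$ is a formula in $\theta$, and $N=N_0+t+1/t$.

\begin{lemma}\label{sampler}
Let $h(t)=h(t;\theta,\xi)$, $t>0$, be approximable. Assume that for constants $n,K$ and all $\theta,\xi$, the following hold.
\begin{itemize}
\item[(a)] $h$ is locally Lipschitz, $|h'|\le N^K$, and $h\ge N^{-K}$.
\item[(b)] $h(t)\le K\sum_{i=1}^n t_i/(t+t_i)^2$, where the $t_i(\theta)\in[N_0^{-K},N_0^K]$ are approximable.
\item[(c)] $t\,h(t)\ge\alpha_i/K$ whenever $|\log(t/t_i)|\le2$, where the $\alpha_i(\theta)\ge0$ are approximable and $\sum_i\alpha_i\ge1/K$.
\end{itemize}
Then there is a formula $T>0$ that has density $\bar h=\EXP_\xi h$ for every $\theta$ with $\int\bar h=1$.
\end{lemma}

\begin{proof}
Replace each $t_i$ by a formula within a factor $e$ of it. Replace each $\alpha_i$ by a formula in $(\alpha_i,\alpha_i+N_0^{-K'}]$, with $K'$ large, and normalize these to have sum one. Let $q_i(t)=t_i/(t+t_i)^2$ be the density of $t_ie^L$, let $r_i$ be the density of $t_ie^{U-U'}$, and put $r=\sum_i\alpha_ir_i$. By (a)--(c), there is a constant $C\ge1$ such that
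\begin{equation}\label{squeeze}
r/C\le h\le C\sum_iq_i .
\end{equation}
Change variables to $x=t^{2K+1}-t^{-2K-1}$, keeping the names of all densities. This map and its inverse are formulas, and \eqref{squeeze} is preserved. By (a), $\log h$ is now Lipschitz on $\RR$, with a constant $\lambda$ that is a fixed multiple of $N_0^{2K+1}$.

Put $C'=6nC$. Fix an integer $l$ with $p_0=(1-1/C')^l\le1/(4C)$, and let $k=n(l+1)-1$. Let $P_s$ be convolution with the law of $\sigma_s(L_1+\cdots+L_k)$, where
$$
\sigma_s=\frac{1-e^{-s}}{16\cdot8^k\lambda}.
$$
An unbiased estimate of $P_s\bar h(x)$ is
$$
h(x)+\Bigl(h\bigl(x+2\sigma_s\textstyle\sum_iL_i\bigr)-h(x)\Bigr)\displaystyle\prod_{i=1}^k\frac{2\ell(2L_i)}{\ell(L_i)} .
$$
With $v=\sum_i|L_i|$, its relative distance from $h(x)$ is at most
$$
8^k(e^{2\lambda\sigma_sv}-1)e^{-v}\le 2\cdot8^k\lambda\sigma_s=(1-e^{-s})/8 .
$$
Combining two such estimates with the same $\xi$, we obtain an approximable unbiased estimate $\widetilde m_s\in[h/2,3h/2]$ of
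$$
m_s=\frac{P_{s/2}\bar h-e^{-s}P_{2s}\bar h}{1-e^{-s}} .
$$
By Lemma \ref{debias} and the lower bound in (a), there is a formula $Z(x)\in[h(x)/8,2h(x)]$ with mean $m_s(x)-p_0r(x)$.

Set $s=S$. Draw $l$ independent blocks of $n$ candidates, with fresh copies of $\xi$ and $Z$ throughout. In each block, the $i$-th candidate $Y$ has density $q_i$ and gets the weight
$$
\frac{Z(Y)}{(1-p_0)C'\sum_jq_j(Y)}\in\Bigl(0,\frac1{2n}\Bigr).
$$
Also draw one reserve candidate from each $r_i$. Consider the rule that goes through the blocks in order and stops at a candidate of the current block with probability equal to its weight. If it passes all blocks, it takes the $i$-th reserve with probability $\alpha_i$. The $k+1$ selection probabilities are positive formulas. By Lemma \ref{select}, some formula $X$ is distributed as the selected candidate plus $\sigma_S(L_1+\cdots+L_k)$. All steps are legal, whatever the value of $\int\bar h$.

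If $\int\bar h=1$, then $\int m_s=1$. Given $S=s$, each block stops the rule with probability $1/C'$, so a reserve is used with probability $p_0$. The selected candidate thus has density $(m_s-p_0r)+p_0r=m_s$. Since convolutions commute, the density of $X$ is
$$
\int_0^\infty\frac{e^{-s}P_sP_{s/2}\bar h-e^{-2s}P_{2s}P_s\bar h}{s\log2}\,ds=\bar h,
$$
by \eqref{frullani}. Undoing the change of variables gives $T$.
\end{proof}

\section{The tails of a log-concave density}\label{tails}

Let $f$ be log-concave with mode $m$, that is, $f(m)=\sup f$. After an affine change of variables, which is a formula, we have $m=0$ and $f(0)=1$. Then \cite{D84}
\begin{equation}\label{envelope}
f(x)\le\min\bigl(1,e^{1-|x|}\bigr).
\end{equation}
In this section, the next one and the appendix, $C$ denotes universal constants, and
$$
\varepsilon=10^{-4},\qquad\delta=10^{-6},\qquad q(y)=\frac{\delta}{(\delta+y)^2},\quad y>0 .
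$$

\begin{lemma}\label{edges}
There are a universal constant $c\in(0,1)$ and formulas $a,x_0,b$, bounded in absolute value by $C$, such that
\begin{itemize}
\item[(i)] $[x_0-1/32,x_0+1/32]$ lies in $[a,b]$, and $f\ge1/2$ on it;
\item[(ii)] $f\ge c$ on $[a-2\delta,b+2\delta]$;
\item[(iii)] $f(b+y)\le\varepsilon q(y)$ and $f(a-y)\le\varepsilon q(y)$ for $y>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $v_\pm=f(\pm1/4)$. If both were below $1/2$, then $f(x)\le2^{-4|x|}$ for $|x|\ge1/4$, and $\int f\le1/2+1/(4\log2)<1$. Hence $[-v_-/4,v_+/4]$ has length at least $1/8$. On it, $f\ge\inf_{v>0}v^v>1/2$ by log-concavity. Let $x_0$ be its midpoint.

Fix $c_0\in(0,1/2)$ with $\min(c_0,e^{2-y})\le\varepsilon q(y)$ for all $y>0$, and an integer $n$ with $e^{1-n\delta}\le c_0$. Put $c=c_0/n^2$ and
$$
b=\delta\Bigl(\sum_{i=1}^n\frac{f(i\delta)}{f(i\delta)+c_0/n}-3\Bigr).
$$
Define $a$ symmetrically. Let $i_1$ count the indices $i\le n$ with $f(i\delta)>c_0$, and let $i_2$ count those with $f(i\delta)\ge c$. Then $i_1<n$, and the sum lies between $i_1-1$ and $i_2+1$. Thus $b+2\delta\le i_2\delta$, which with its mirror image gives (ii). Also $b+5\delta\ge(i_1+1)\delta$, so $f\le c_0$ on $[b+5\delta,\infty)$. This gives (i) and, by \eqref{envelope} and $b>-1$, also (iii) for $y\ge5\delta$. For $y<5\delta$, we have $\varepsilon q(y)\ge1$.
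\end{proof}

We now treat the right tail. Write
$$
g(y)=f(b+y),\qquad\psi(y)=g(y)\min(1,y/\delta),\qquad\psi_u(y)=e^{-u(1+y)}\psi(y).
$$
The ordinary test $U<p$ asks whether $z=p/U$ exceeds one. We replace it by a soft switch. For $s>0$ and $z\ge0$, define
\begin{equation}\label{switch}
\begin{gathered}
\iota=\frac{\iota_0\,s}{(1+s)^2},\qquad E=e^{(z-1)/\iota^2},\qquad
\kappa=\frac{E}{\sqrt{(2z-1)^2E^2+g(E)}},\\
\rho=\kappa\,(2z-1)^+,\qquad\gamma=1-\kappa^2(2z-1)^2 ,
\end{gathered}
\end{equation}
where $\iota_0>0$ is a small universal constant. For $z\le3/4$ we then have $E\le\delta$, $g(E)\ge c$ and $E^2\le c/2$. Hence $\kappa$ and $\gamma$ are formulas, $\rho$ is approximable, and
\begin{equation}\label{switchfacts}
\kappa\le2,\qquad \rho,\gamma\in[0,1],\qquad
\gamma\ge\tfrac12\ \text{ if } z\le\tfrac34,\qquad
\gamma=1-\rho^2\ \text{ if } z\ge\tfrac12 .
\end{equation}
If $g(E)=0$, then $\rho=1$ and $\gamma=0$.

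A proposal $y$ will be kept with probability $\rho^3$, and then shrunk to $yW$, where
$$
W=\frac{\rho v}{1-\rho+\rho v}
$$
and $v$ has density $3v^2$ on $(0,1)$. Let $\nu_{y,\rho}$ be $\rho^3$ times the law of $yW$. It is the unit mass at $y$ when $\rho=1$. Otherwise, its density at $yw$ is
\begin{equation}\label{kernel}
\frac{3(1-\rho)^3w^2}{y(1-w)^4},\qquad0<w<\rho .
\end{equation}

\begin{lemma}\label{tail}
There are formulas $y>0$, $s>0$ and $p\in[0,3\varepsilon]$ with the following property. If $U$ is an independent uniform, $z=p/U$, and $\rho$ is given by \eqref{switch}, then the measure $\EXP\,\nu_{y,\rho}$ has density $\psi$.
\end{lemma}

\begin{proof}
Define
$$
\K_sF(y)=\int_{1/2}^\infty\int_0^1 3v^2\rho^3\,\frac{F(y/W)}{W}\,dv\,\frac{dz}{z^2}.
$$
These operators depend on $f$. But $\rho$ and $W$ do not depend on $y$, so they are multiplicative convolutions, and they commute. We claim that for $0\le u\le2s$ there is a formula $\widehat\K_s\psi_u(y)$ with mean $\K_s\psi_u(y)$ such that
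\begin{equation}\label{claim}
e^{-s(1+y)/8}\psi_u(y)\le\widehat\K_s\psi_u(y)\le e^{s(1+y)/8}\psi_u(y).
\end{equation}

For $y'\ge y$, we have $g(y)\ge\min(g(0),g(y'))\ge c\,g(y')$. Therefore,
\begin{equation}\label{crude}
\psi_u(y/W)/W\le C\psi_u(y)/W^2 .
\end{equation}
As $W\ge\rho v$, the integrand of $\K_s\psi_u(y)$ is at most $C\rho\,\psi_u(y)$. Split the range of $z$ at $1-\iota$ and $z_0=1+\iota(1+y)$. We estimate the three parts separately, with $v$ uniform on $(0,1)$. On the first two parts, draw $z$ uniformly. On the first, $\rho\le Ce^{-1/\iota}$, and the second has length $\iota(2+y)$. So both estimates lie between $0$ and $C\iota(1+y)\psi_u(y)$. On the third part, put $z=z_0/U'$ and use
\begin{equation}\label{third}
\frac1{z_0}\Bigl(\psi_u(y)+3v^2\Bigl(\rho^3\frac{\psi_u(y/W)}W-\psi_u(y)\Bigr)\Bigr).
\end{equation}
Here $E\ge e^{(1+y)/\iota}\ge(1+y)^2/(2\iota^2)$, and $(1-\rho)/\rho\le g(E)/E^2$. We check that \eqref{third} equals $\psi_u(y)(1+O(\iota))/z_0$. If $g(E)=0$, then $\rho=W=1$ and there is no error. Assume that $g(E)>0$.

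If $v<1/E$, then $v/W\le2/E$, and \eqref{crude} suffices. If $v\ge1/E$, then $1/W-1\le g(E)/E$, so $y/W\le E/2$. By concavity, and since $g(-\delta)\ge c$, the slope of $\log g$ on $[0,E/2]$ is at most $C+\log(1/g(E))$ in absolute value. Since $g(E)\log(1/g(E))\le1$, we get
$$
\Bigl|\log\frac{\rho^3\psi_u(y/W)}{W\psi_u(y)}\Bigr|\le\frac{C(1+s)(1+y)}E\le C(1+s)\iota^2\le C\iota ,
$$
as required.

In these estimates $z>1/2$, so $\rho$ and $W$ are positive formulas. The only other obstacle is the factor $\min(1,y'/\delta)$ in $\psi(y')$. We replace it by the estimate of Lemma \ref{debias} with tolerance $\iota y'/(y'+\delta)$. Its relative error is at most $\iota$, so the bounds above persist. The sum of the three estimates is then within a factor $e^{\pm C\iota(1+y)}$ of $\psi_u(y)$. As $\iota\le\iota_0s$, this proves \eqref{claim} for small $\iota_0$.

Draw $y=\delta e^L$, which has density $q$. Given $y$, draw $s$ from the exponential law with rate $3(1+y)/4$. With $n=s(1+y)$, put
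$$
p=\frac{\widehat\K_{s/2}\psi_s(y)-\widehat\K_{2s}\psi_{2s}(y)}{\tfrac34\,n\,e^{-3n/4}\,q(y)\log2}.
$$
By \eqref{claim}, the numerator lies between $0$ and $\psi(y)(e^{-3n/4}-e^{-9n/4})\le\frac32ne^{-3n/4}\psi(y)$. By Lemma \ref{edges}(iii), $0\le p\le2\varepsilon/\log2\le3\varepsilon$.

Given $p$, the variable $z$ has density $p/z^2$ on $(1/2,\infty)$, and $\rho=0$ elsewhere. Hence $\EXP\,\nu_{y,\rho}$ has density
$$
\int_0^\infty\frac{\K_s(\K_{s/2}\psi_s-\K_{2s}\psi_{2s})}{s\log2}\,ds .
$$
By commutativity, this is \eqref{frullani} with $H(s)=\K_s\K_{s/2}\psi_s$. Applying \eqref{claim} twice gives $\psi_{19s/16}\le H(s)\le\psi_{13s/16}$. So the integral equals $\psi$.
\end{proof}

\section{A universal branch-free method for log-concave densities}

\begin{theorem}\label{main}
There is one formula with the following property. For every log-concave density $f$ on $\RR$, given a mode $m$ and a black box for $f$, all its steps are legal for all values of the uniforms, and its output has density $f$.
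\end{theorem}

\begin{proof}
We construct a random probability measure $\mu$ with mean $f$, and then draw from $\mu$.

Apply Lemma \ref{tail} to $f(b+\cdot)$ and to $f(a-\cdot)$, and mark the resulting quantities by $+$ and $-$. With one new uniform $U$, put
$$
z_+=p_+/U,\qquad z_-=p_-/(1-U).
$$
Since $p_\pm\le3\varepsilon$, we have
\begin{equation}\label{oneside}
\min(z_+,z_-)\le6\varepsilon .
\end{equation}
So at most one of $\rho_\pm$ is nonzero, and $\max(\gamma_+,\gamma_-)\ge1/2$. Let $\mu_+$ and $\mu_-$ be the images of $\nu_{y_+,\rho_+}$ and $\nu_{y_-,\rho_-}$ under $y\mapsto b+y$ and $y\mapsto a-y$. By Lemma \ref{tail}, $\EXP(\mu_++\mu_-)$ has density $f-f_0$, where
$$
f_0(x)=f(x)\bigl(1-\operatorname{dist}(x,[a,b])/\delta\bigr)^+ .
$$
The remaining mass $\tau=1-\rho_+^3-\rho_-^3$ therefore has mean $\int f_0$.

Write $\langle x\rangle=\min(1,x^+)$, and define
$$
A=a-\rho_-y_--\delta\langle2-4z_-\rangle,\qquad B=b+\rho_+y_++\delta\langle2-4z_+\rangle .
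$$
The measures $\mu_\pm$ live on $[A,B]$. Let $\Delta$ and $r_0$ be the symmetric triangular densities on $[A,B]\cap[a-\delta,b+\delta]$ and on $[x_0-1/32,x_0+1/32]$. With $\omega=c/64$, Lemma \ref{edges} gives $\omega\Delta\le f_0/2$ and $r_0\le64f_0$. Put
$$
r=(1-\omega)r_0+\omega\Delta,\qquad
\beta=\frac{\langle\min(U,1-U)/\varepsilon-12\rangle}{1-25\varepsilon}.
$$
Then $\EXP\beta=1$. If $\beta>0$, then $z_\pm\le1/4$, so $\tau=1$ and $[A,B]=[a-\delta,b+\delta]$.

Let $\theta$ denote all values computed so far. Let $(\tau^*,r^*)$ be an independent copy of $(\tau,r)$, built from fresh uniforms $\xi$, and set
$$
u(x)=\tau r(x)+\beta\bigl(f_0(x)-\tau^*r^*(x)\bigr).
$$
If $\beta>0$, then $1-\beta\ge-25\varepsilon\beta$ gives $u\ge\omega\Delta+\beta(f_0/2-25\varepsilon r_0)\ge\omega\Delta$. So in all cases,
\begin{equation}\label{center}
\omega\tau\Delta\le u\le C\tau\,\I_{[A,B]\cap[a-\delta,b+\delta]} .
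\end{equation}
Moreover, $\int\EXP_\xi u=\tau$ and $\EXP u=f_0$. It follows that
$$
\mu=\mu_++\mu_-+(\EXP_\xi u)(x)\,dx
$$
is a probability measure on $[A,B]$, determined by $\theta$ and $f$, and that $\EXP\mu$ has density $f$.

The endpoints $A$ and $B$ are not formulas, but we can build a formula whose range is exactly the interval between them. Each endpoint is a formula plus a linear combination of $|z_\pm-1/2|$ and $|z_\pm-1/4|$, taken with its own sign. The coefficients are formulas whose absolute values sum to at most $2(1+y_\pm)$. Let $A_\eta$ and $B_\eta$ result from replacing each such $|x|$ by $\sqrt{x^2+\eta^2}$. For $0\le\Lambda\le1$, define
\begin{equation}\label{Xi}
\Xi(\Lambda)=(1-\Lambda)A_\eta+\Lambda B_\eta,\qquad\eta=\frac{\Lambda(1-\Lambda)}{200(1+y_++y_-)} .
\end{equation}
Let $D=B-A\ge1/16$. Then $\Xi(0)=A$, $\Xi(1)=B$, and $|\Xi'-D|\le1/40\le D/2$. Finally, put
\begin{equation}\label{xt}
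x(t)=\Xi(\Lambda(t)),\qquad\Lambda(t)=\frac{\gamma_-t}{\gamma_++\gamma_-t},\qquad t>0 .
\end{equation}
This is a formula. Indeed, if both $z_\pm\le3/4$, then $\gamma_\pm\ge1/2$ and $\eta>0$. Otherwise, by \eqref{oneside}, all four absolute values are at least $1/8$.

If $\gamma_+\gamma_->0$, then $x(t)$ increases from $A$ to $B$, and $\mu_\pm$ have densities $\mu_\pm(x)$. Put
\begin{equation}\label{h}
h(t)=(u+\mu_++\mu_-)(x(t))\,x'(t).
\end{equation}
In the appendix, we extend $h$ to the case $\gamma_+\gamma_-=0$ and verify all conditions of Lemma \ref{sampler}. Let $T$ be the formula given by that lemma, and return $X=x(T)$.

If $\gamma_+\gamma_->0$, then $T$ has density $\EXP_\xi h$, and $X$ has law $\mu$. If $\gamma_+=0$, then $\rho_+=1$, and $\mu$ is the unit mass at $B=b+y_+$. In that case $X=B$ whatever the value of $T$. The case $\gamma_-=0$ is symmetric. So $X$ has law $\mu$ given $\theta$, and its density is $f$.
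\end{proof}

\begin{algorithm}[H]
\caption{Branch-free generator for a log-concave density $f$ with mode $m$}
\begin{algorithmic}[1]
\State $M\gets f(m)$; from here on, use the density $f(m+x/M)/M$
\State compute $a,x_0,b$ by Lemma \ref{edges}
\State generate $(y_+,s_+,p_+)$ and $(y_-,s_-,p_-)$ by Lemma \ref{tail}
\State $z_+\gets p_+/U$, $z_-\gets p_-/(1-U)$; compute $\kappa_\pm,\gamma_\pm$ by \eqref{switch}
\State generate $T$ by Lemma \ref{sampler}, applied to \eqref{h}
\State return $m+x(T)/M$, with $x(\cdot)$ as in \eqref{xt}
\end{algorithmic}
\end{algorithm}

\begin{remark}
\textsc{Cost.}
The numbers of uniforms, operations and calls are universal constants, but they are enormous, and the formula is not suited to floating point arithmetic. It does not compete with the methods of \cite{D84,D26} in speed.
\end{remark}

\section{A lower bound for unimodal densities}

Let $\phi$ be the standard normal density, and let $0<\epsilon\le1/2$. Let $\mathcal U_\epsilon$ be the class of infinitely differentiable densities $f$ that are nondecreasing on $(-\infty,0]$, nonincreasing on $[0,\infty)$, and satisfy $|f/\phi-1|\le\epsilon$. The acceptance-complement method with $r=(1-\epsilon)\phi$ and $q=\phi$ handles this class with one call and one branch.

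\begin{theorem}\label{lower}
The class $\mathcal U_\epsilon$ has no branch-free generator. This remains true if each step may apply any real analytic function of earlier values, provided that its arguments always lie in its open domain.
\end{theorem}

\begin{proof}
Suppose that there is a generator, and take one with the least number $k$ of calls. Let $u$ be its vector of uniforms. Regard the answers $v=(v_1,\ldots,v_k)$ of the black box as free variables. The pairs $(u,v)$ for which all steps are legal form an open set. On this set, the query points $Y_1,\ldots,Y_k$ and the output $X$ are analytic, and $Y_j$ depends only on $u,v_1,\ldots,v_{j-1}$. Since $\mathcal U_\epsilon$ is a convex class of continuous functions, the pairs that occur in actual runs form a path-connected set. Let $\Omega$ be the component of the open set that contains them.

We call the following functions \emph{tests}: $Y_j-Y_i$ for $i<j$, which has index $j$, and
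$$
X,\qquad X-1,\qquad X-Y_i,\qquad X-Y_i-1,
$$
which have index $k+1$. No test vanishes identically on $\Omega$. Indeed, $X$ is not constant. If $Y_j\equiv Y_i$, we could omit the $j$-th call. If $X-Y_i$ were constant, we could stop before the $i$-th call. So no test vanishes on a nonempty open subset of $\Omega$.

\smallskip
\emph{A generic density.}
Let $V$ be the space of polynomials $P$ of degree at most $2k+2$ with $P'(0)=0$ and $\int\phi(x)P(\tanh x)\,dx=0$. Its elements take arbitrary values at any $k$ or fewer distinct points $w_i$. To see this, use Hermite interpolation and subtract a multiple of $w^2\prod_i(w-w_i)^2$. Fix a small $d>0$. For $P$ in a small open ball about $0$ in $V$, and for $0<t<1$, put
$$
g_P(x)=\phi(x)\bigl(1-d+P(\tanh x)\bigr),\qquad f_t=g_P+d\,\I_{(t-1,t)} .
$$
As $P'(0)=0$ and $P$ is small, $g_P'(x)$ has the sign of $-x$. Smoothing the indicator in $f_t$ with a mollifier of sufficiently small support therefore gives a member of $\mathcal U_\epsilon$.

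For a word $e\in\{0,1\}^k$, run the program with the answers $v_j=g_P(Y_j)+de_j$. Let $O_e$ be the open set of pairs $(u,P)$ for which this run is legal and lies in $\Omega$. The tests are analytic on $O_e$. We claim that they are nonzero almost everywhere on it.

If not, some test vanishes on a nonempty open subset of $O_e$. Take such a test with least index $j$. By minimality, that subset contains a point at which $Y_1,\ldots,Y_{j-1}$ are distinct. The derivative of $v_i$ with respect to $P$ is the functional $Q\mapsto\phi(Y_i)Q(\tanh Y_i)$, plus a linear combination of the derivatives of $v_1,\ldots,v_{i-1}$. By the interpolation property, these derivatives are linearly independent for $i<j$. Hence
$$
(u,P)\mapsto(u,v_1,\ldots,v_{j-1})
$$
is an open map near that point. The test depends only on these variables, so it vanishes on a nonempty open subset of $\Omega$. This is impossible, and the claim follows.

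By Fubini's theorem, we can fix $P$ such that for almost every $u$, no test vanishes for any $e$ with $(u,P)\in O_e$.

\smallskip
\emph{A moving step.}
For fixed $u$, the $2^k$ words lead to finitely many query points $Y_j^e$. So for all but finitely many $t$, none of them equals $t$ or $t-1$. For such $t$, the run on $f_t$ agrees step by step with the run on every sufficiently fine smoothing of $f_t$. It is therefore legal and lies in $\Omega$. Call its output $X_t(u)$. By Fubini's theorem and passage to the limit, $X_t$ has density $f_t$ for almost every $t$. Put
$$
D_w(u)=\frac1w\int_0^1\bigl(\I_{\{t-w<X_t(u)<t\}}-\I_{\{t<X_t(u)<t+w\}}\bigr)\,dt .
$$
Since $f_t$ drops by $d$ at $t$, we have $\EXP D_w\to d$ as $w\downarrow0$.

On the other hand, fix $u$. Up to finitely many points, the values of $t$ whose run follows the word $e$ form a finite union $I_e$ of intervals, with endpoints among $0$, $1$, $Y_j^e$ and $Y_j^e+1$. On $I_e$, the output is a constant $X^e$. Summing over the words that occur,
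$$
D_w(u)=\frac1w\sum_e\bigl(|I_e\cap(X^e,X^e+w)|-|I_e\cap(X^e-w,X^e)|\bigr).
$$
Thus $|D_w|\le2^k$. For almost every $u$ no test vanishes, so no $X^e$ is an endpoint of $I_e$, and $D_w(u)=0$ for small $w$. By dominated convergence, $\EXP D_w\to0$, a contradiction.
\end{proof}

\section{Extensions}

Suppose that the density and a mode of a log-concave family are given by formulas in the parameters, legal on the whole line. Substituting them into Theorem \ref{main} gives a one-liner that is jointly real analytic in the parameters and the uniforms. For example, the logarithm of a gamma variate with shape $a>0$ has the log-concave density $\exp(ax-e^x)/\Gamma(a)$, with mode $\log a$. So the gamma law needs no branch when $\Gamma(a)$ is supplied as an input. We have not considered the removal of this constant, which is part of the setting of Devroye's question.

\begin{remark}
\textsc{Open problem.}
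What is the least number of calls to $f$ in a branch-free generator for all log-concave densities with a given mode?
\end{remark}

\section{Appendix: Verification of the conditions of Lemma \ref{sampler}}

We use the notation of the proof of Theorem \ref{main}. Take $N_0=2+\sum_\pm(y_\pm+1/y_\pm+z_\pm)$ and $N=N_0+t+1/t$. Below, $K$ denotes universal exponents, and $\asymp$ means equality up to universal factors. Write $x=x(t)$ and $G=\gamma_++\gamma_-t$, so that
$$
x'(t)=\Xi'\,\gamma_+\gamma_-/G^2,\qquad G\ge\min(1,t)/2 .
$$
We drop the subscript $+$ from $y$, $\rho$ and $\gamma$.

\smallskip
\emph{An expression for $h$.}
By the two cases listed after \eqref{xt}, every radicand in \eqref{Xi} is at least $N^{-K}$. We have $B-x=(1-\Lambda)Q=\gamma Q/G$ with $D/2\le Q\le3D/2$. The identity
$$
\sqrt{v^2+\eta^2}-|v|=\frac{\eta^2}{\sqrt{v^2+\eta^2}+|v|}
$$
shows that $Q$ can be written without dividing by $1-\Lambda$. Put $w=(\rho-(B-x)/y)^+$. Where $w>0$, we have $x=b+yw$, $1-\rho=\gamma/(1+\rho)$, and $1-w=\gamma\bigl(1/(1+\rho)+Q/(yG)\bigr)$. Hence $\gamma^4$ cancels when we use \eqref{kernel}, and
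\begin{equation}\label{hplus}
h_+:=\mu_+(x)x'(t)=\frac{3w^2\gamma_-\Xi'}{yG^2(1+\rho)^3\bigl(\frac1{1+\rho}+\frac Q{yG}\bigr)^4} .
\end{equation}
The term $h_-$ is symmetric, and $h_0=u(x)\Xi'\gamma_+\gamma_-/G^2$. These expressions define $h=h_0+h_++h_-$ also when $\gamma_+\gamma_-=0$.

All divisors in them are at least $N^{-K}$. The copy $\xi$ enters only through $\tau^*$ and the endpoints of its triangular density. These are approximable and bounded by $C$. To compute $f_0(x)$, we call $f$ at the point of $[a-\delta,b+\delta]$ nearest to $x$. Within $\delta/2$ of this interval, $f$ is $C$-Lipschitz, by log-concavity and Lemma \ref{edges}(ii). By Remark \ref{prop}, $h$ is approximable and $|h'|\le N^K$.

\smallskip
\emph{Orders of magnitude.}
At least one of $\rho_\pm$ vanishes, and reflection exchanges $t$ and $1/t$. So we may assume that $\rho_-=0$ in the estimates that follow. Then $\gamma_-\asymp1$, $\tau\asymp\gamma$, $G\asymp\gamma+t$ and $A\ge a-\delta$. Furthermore,
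\begin{equation}\label{orders}
x-A\asymp\frac{Dt}G,\qquad B-x\asymp\frac{D\gamma}G,\qquad
h_0\asymp\frac{u(x)D\gamma}{G^2},\qquad
h_+\asymp\frac{w^2G^2\,D/y}{(G+D/y)^4},
\end{equation}
and, by \eqref{center},
\begin{equation}\label{ulow}
u(x)\ge\frac\gamma C\min(x-A,\;B-x,\;b+\delta-x).
\end{equation}

\smallskip
\emph{The lower bound in (a).}
If $w\ge\min(1/4,\delta/(2y))$, then $h_+\ge N^{-K}$. Otherwise, we first note that $\gamma\ge N^{-K}$. This is clear if $\rho\le1/2$. If $\rho>1/2$, then $B-x\ge y/4$, and it follows from \eqref{orders}. Hence $x-A$ and $B-x$ are at least $N^{-K}$. If $\rho=0$, then $B\le b+\delta$. If $\rho>0$, then $x\le b+yw\le b+\delta/2$. In both cases, \eqref{orders} and \eqref{ulow} give $h_0\ge N^{-K}$.

\smallskip
\emph{Condition (b).}
For a large universal constant $R$, take $n=4$ and
$$
t_1=\frac1{RD},\qquad t_2=\frac{RD}{y_+},\qquad t_3=RD,\qquad t_4=\frac{y_-}{RD}.
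$$
The last two serve the reflected case. If $u(x)>0$, then $x-A\le C$. So $Dt\le CG$, and $\gamma(1+Dt)\le CG$. By \eqref{center} and \eqref{orders},
$$
h_0\le\frac{CD\gamma^2}{G^2}\le\frac{CD}{(1+Dt)^2}\le\frac{Ct_1}{(t+t_1)^2},
\qquad
h_+\le\frac{CD/y}{(G+D/y)^2}\le\frac{Ct_2}{(t+t_2)^2}.
$$

\smallskip
\emph{Condition (c).}
Take
$$
\alpha_1=(1/2-z_-)^+(3/4-\rho_+)^+,\qquad\alpha_2=(\rho_+-1/4)^+,
$$
and define $\alpha_3,\alpha_4$ by exchanging the two sides. Each is at most one, and by \eqref{oneside} their sum is at least $1/8$. If $\alpha_1$ or $\alpha_2$ is positive, then $\rho_-=0$, so \eqref{orders} applies.

Let $\alpha_1>0$ and $|\log(t/t_1)|\le2$. Then $\gamma\asymp G\asymp1$ and $x-A\asymp1/R$. For $R$ large, $x-A$ is the minimum in \eqref{ulow}, and $t\,h_0\ge1/(CR^2)$.

Let $\alpha_2>0$ and $|\log(t/t_2)|\le2$. Then $D/y\ge\rho>1/4$, so $G\asymp t\asymp RD/y$. Also $(B-x)/y\le C/R$, so $w\ge1/8$ for $R$ large. Hence $t\,h_+\ge1/(CR)$.

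The indices $3$ and $4$ are symmetric. This verifies (c) and completes the proof of Theorem \ref{main}.

\end{document}
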